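# Pointwise and Minimax Adaptation in Simple Linear Regression: Are They Really in Conflict?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is to be estimated at a given point by choosing between two least squares fits, a constant and a line. For normal errors, Yang (2004) proved that no selection rule is both pointwise-risk adaptive, like BIC, and minimax-rate adaptive, like AIC. We show that this conflict is exceptional. Suppose the errors have known shape, unknown scale, a finite fourth moment, and finite Fisher information for location and scale. Then a selection rule with both properties exists if and only if the errors are neither normal nor (possibly reflected) gamma.

We also find the price of having both properties. As the Fisher information approaches its normal value, the best worst-case risk is asymptotic, in natural units, to $3\log(1/\eta)$ for selection and to $2\log(1/\eta)$ for combining, where $\eta>0$ is the inefficiency of the sample mean. For non-normal symmetric errors, the shape need not be known. Finally, for a finite list of linear models with a stable design and known symmetric error shape, the conflict occurs exactly when the errors are normal and two models are nested at the prediction point. Our rules depend on that point and are not claimed to be consistent.

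## 1 Introduction

Suppose that we observe

$$Y_i=\alpha+\beta x_i+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\alpha$, $\beta$ and $\sigma>0$ are unknown. The errors are i.i.d. with mean 0, variance 1 and density $g$. The design points lie in $[-1,1]$ and satisfy $\sum x_i=0$ and $\tau_n^2=n^{-1}\sum x_i^2\to\tau^2>0$. We wish to estimate $f(x_0)=\alpha+\beta x_0$ at a given $x_0\neq0$. Put $c_n=x_0/\tau_n$ and $c=x_0/\tau$.

Model 0 sets $\beta=0$ and model 1 leaves it free. Their least squares predictions are $\hat f_0=\bar Y$ and $\hat f_1=\bar Y+\hat\beta x_0$. Let $s^2$ be the usual unbiased estimator of $\sigma^2$ in model 1, and let $Z_n=\sqrt n\,\tau_n\hat\beta/s$ be the $t$ statistic.

A *combining rule* is an estimator $\hat f_0+w_n(\hat f_1-\hat f_0)$ with a data-dependent weight $w_n\in[0,1]$. It is a *selection rule* if $w_n\in\{0,1\}$. Up to minor modifications, AIC and BIC select model 1 when $|Z_n|$ exceeds $\sqrt2$ and $\sqrt{\log n}$, respectively.

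### 1.1 Two kinds of adaptation

For an estimator $\hat f$, let

$$r_n(\alpha,\beta,\sigma)=\frac n{\sigma^2}E\big(\hat f-f(x_0)\big)^2,\qquad \bar r_n(\sigma)=\sup_{\alpha,\beta}r_n(\alpha,\beta,\sigma).$$

For $\hat f_0$ and $\hat f_1$, the normalized risk $r_n$ equals $1+n\beta^2x_0^2/\sigma^2$ and $1+c_n^2$.

**Definition 1.** An estimator is *pointwise-risk adaptive* if, at every fixed parameter value, its risk divided by the smallest risk of the candidate least squares predictions tends to 1. It is *weakly* pointwise-risk adaptive if the upper limit of this ratio is always at most 1.

**Definition 2.** An estimator is *minimax-rate adaptive* if $\limsup_n\bar r_n(\sigma)<\infty$ for every $\sigma$.

Apart from the weak variant, these are the notions of Yang (2004). He divides the worst-case risk by the minimax risk, which has order $1/n$ in both models under Assumption 1 below.

### 1.2 The error distribution

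**Assumption 1.** $E\varepsilon^4<\infty$, the density $g$ is locally absolutely continuous, and the location and scale scores $\ell_1=-g'/g$ and $\ell_2(e)=e\ell_1(e)-1$ belong to $L^2(g)$.

Both scores then have mean zero, and $E\varepsilon\ell_1(\varepsilon)=1$. Let $I=E\ell_1^2(\varepsilon)\ge1$ and

$$\eta=\eta(g)=\min_{b_1,b_2}E\big(\varepsilon-b_1\ell_1(\varepsilon)-b_2\ell_2(\varepsilon)\big)^2 . \tag{2}$$

Thus $1-\eta$ is the efficiency of $\bar Y$ in model 0. We have $\eta\le1-1/I$, with equality for symmetric $g$. Write $u_*(\varepsilon)$ for the minimizing residual in (2). It has mean zero, is orthogonal to both scores, and satisfies $Eu_*^2=E\varepsilon u_*=\eta$.

Section 2 reviews earlier work and gives an example. Section 3 determines when the two kinds of adaptation are compatible, and Section 4 finds the price. Section 5 treats unknown symmetric errors, and Section 6 treats longer lists of models. Section 7 concludes.

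## 2 Earlier work and a motivating example

### 2.1 What is known about the conflict?

The closest result is Theorem 3 of Yang (2004): with normal errors, no selection rule has both properties. His proof, which uses one rule for all $x_0\in[-1,1]$, has two steps. Pointwise-risk adaptation forces consistency under model 0, and consistency rules out the minimax rate.

The second step is very general. Yang (2005) proved it for multiple regression. Leeb and Pötscher (2008) proved it for all sparse estimators and for smooth error densities with finite Fisher information.

Positive results have accordingly weakened the minimax requirement. Ing (2007), Liu and Yang (2011), and Ding, Tarokh and Yang (2018) replace it by pointwise efficiency in nonparametric cases. Van der Pas and Grünwald (2018) come within a factor $\log\log n$ of the minimax rate. Kirichenko and Grünwald (2020) change the definition of that rate.

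We keep both requirements and examine the first step. It turns out that pointwise-risk adaptation at a given point seldom forces consistency. We know of no earlier selection rule with both properties in this problem.

Several of our tools are classical.

- Bounding the worst-case risk by limiting the departure from a safe estimator goes back to Hodges and Lehmann (1952) and Efron and Morris (1971).
- The logarithmic price of doing well at a point was found for a normal mean by Bickel (1983). See also Brown and Low (1996).
- Improving least squares by functions of the residuals is the idea of adaptive estimation (Stone (1975), Newey (1988)).
- Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit (1995)).
- Selection that depends on the estimand is advocated by Claeskens and Hjort (2003).

### 2.2 Double-exponential errors

Take an equally spaced design on $[-1,1]$, $x_0=0.5$, and double-exponential errors. Yang (2004, Section 5.2) simulated the usual cutoff rules under such errors and found little change from the normal case. Now consider the following rule:

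> Select model 1 if $|Z_n|>2.2$. Otherwise select the model whose prediction is closer to the sample median of the responses.

The cutoff is fixed, so the rule is minimax-rate adaptive. When $\beta=0$ it overfits with non-vanishing probability, as AIC does. Much of this overfitting is useful, however, because the median is more accurate than the mean and the fitted slope is used when it moves the prediction toward the median.

We check in Section 3.2 that this gain exceeds the loss on the event $|Z_n|>2.2$. At every fixed parameter value the rule is therefore asymptotically at least as good as BIC. Its cutoff is below that of BIC for all $n\ge127$.

## 3 When can the two properties be shared?

### 3.1 A characterization

Call $g$ a *gamma* density if $\varepsilon$ or $-\varepsilon$ is a standardized gamma variable.

**Theorem 1.** In model (1), let $g$ be known and satisfy Assumption 1, and fix $x_0\ne0$. The following are equivalent.

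(a) Some selection rule is pointwise-risk adaptive and minimax-rate adaptive.

(b) Some estimator is weakly pointwise-risk adaptive and minimax-rate adaptive.

(c) $\eta(g)>0$.

(d) $g$ is neither normal nor gamma.

**Remarks:**

1. For normal errors, the theorem extends Yang's impossibility result to arbitrary estimators designed for a single $x_0$.
2. Gamma densities satisfy Assumption 1 when the shape parameter exceeds 2. They appear because $\sigma$ is unknown, which brings $\ell_2$ into (2).

The proof follows three lemmas.

### 3.2 Constructing the rule

Call a statistic $U_n$ a *correction of strength* $v\in(0,1]$ if, whenever $\beta=0$,

$$U_n=n^{-1/2}\sum u(\varepsilon_i)+o_P(1),\qquad Eu(\varepsilon)=0,\qquad E\varepsilon u(\varepsilon)=Eu^2(\varepsilon)=v .$$

The estimator $\bar Y-sU_n/\sqrt n$ then plays the role of the median in Section 2.2. Let $\Omega=\{0,1\}$ for selection and $\Omega=[0,1]$ for combining. Given $A>0$, define

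$$w_n=\begin{cases}1&\text{if }|Z_n|>A,\\ \arg\min_{w\in\Omega}|U_n+wc_nZ_n|&\text{otherwise.}\end{cases} \tag{3}$$

For independent $U\sim N(0,v)$ and $Z\sim N(0,1)$, put

$$\Gamma=U^2-\min_{w\in\Omega}(U+wcZ)^2,\qquad F(A,v)=c^2EZ^2 1_{\{|Z|>A\}}-E\Gamma 1_{\{|Z|\le A\}} .$$

The function $F$ is continuous. As $A$ goes from 0 to $\infty$, it decreases strictly from $c^2$ to $-E\Gamma<0$. It therefore has a unique zero $A(v)$, which is continuous in $v$.

**Lemma 1.** Suppose $E\varepsilon^4<\infty$ and $U_n$ is a correction of strength $v$. The rule (3) satisfies

$$\bar r_n(\sigma)\le\Big(\sqrt{1+c_n^2}+|c_n|A\Big)^2 . \tag{4}$$

Moreover, $r_n\to1+c^2$ if $\beta\ne0$, and $r_n\to1+F(A,v)$ if $\beta=0$. In particular, the choice $A=A(v)$ gives both kinds of adaptation.

**Proof of Lemma 1:** Since $\sqrt n(\hat f_1-\hat f_0)=c_nsZ_n$, we always have

$$\sqrt n\,|\hat f-\hat f_1|\le|c_n|As\,1_{\{|Z_n|\le A\}} . \tag{5}$$

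Minkowski's inequality gives (4). If $\beta\ne0$, then $P(|Z_n|\le A)\to0$. As $Es^4$ is bounded, the right side of (5) tends to 0 in $L^2$, and $r_n\to1+c^2$.

Let $\beta=0$. By the central limit theorem and $\sum x_i=0$, the vector $(\sqrt n\bar\varepsilon-U_n,U_n,Z_n)$ converges in law to independent centered normal variables $(\xi,U,Z)$ with variances $1-v$, $v$ and 1. Hence

$$\sqrt n(\hat f-\alpha)/\sigma=\sqrt n\bar\varepsilon+w_nc_nsZ_n/\sigma$$

converges in law to $\xi+U+wcZ$, where $w$ is obtained by applying (3) to $(U,Z)$. Both $\sqrt n\bar\varepsilon$ and $sZ_n/\sigma$ are bounded in $L^4$, so second moments converge. The limit is

$$1-v+E(U^2-\Gamma)1_{\{|Z|\le A\}}+E(U+cZ)^21_{\{|Z|>A\}}=1+F(A,v).\qquad\square$$

**The example of Section 2.2.** Here $c^2=3/4$. By the Bahadur representation of the median (Ghosh (1971)), $U_n=\sqrt n(\bar Y-\text{median})/s$ is a correction with $u(e)=e-\operatorname{sign}(e)/\sqrt2$ and $v=1/2$. The rule of Section 2.2 is then (3), with $\Gamma=(-cZ(2U+cZ))_+$. The formula for the mean absolute product of two normal variables gives

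$$E\Gamma=\pi^{-1}\big(2c\sqrt v-c^2\arctan(2\sqrt v/c)\big)=0.1460\ldots$$

Write $F(A,v)=c^2EZ^21_{\{|Z|>A\}}+E\Gamma1_{\{|Z|>A\}}-E\Gamma$. At $A=2.2$ the first term is below $0.1380$. For the second, let $t=|cZ|/\sqrt2$ and let $N$ be standard normal. Mills' inequality gives

$$E(\Gamma\mid Z)=2tE(N-t)_+\le(2\pi)^{-1/2}e^{-t^2/2},$$

so the second term is below $0.0045$. Thus $F(2.2,1/2)<0$. At $A=2.1$ the first term alone exceeds $0.16$. Therefore $2.1<A(1/2)<2.2$.

We next construct corrections for general $g$. For later use, consider a regression $Y_i=z_i'\theta+\sigma\varepsilon_i$ in which the $z_i$ are bounded and $G_n=n^{-1}\sum z_iz_i'$ has a positive definite limit. Let $\hat\theta$ be the least squares estimator, $s^2$ the unbiased variance estimator, and $\hat\varepsilon_i=(Y_i-z_i'\hat\theta)/s$.

**Lemma 2.** Let Assumption 1 hold. For smooth compactly supported $\chi$, write $m_0=E\chi(\varepsilon)$, $m_1=E\chi'(\varepsilon)$ and $m_2=E\varepsilon\chi'(\varepsilon)$. Then

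$$\frac1{\sqrt n}\sum z_i\big(\chi(\hat\varepsilon_i)-m_0\big)=\frac1{\sqrt n}\sum\Big[z_i\big(\chi(\varepsilon_i)-m_0-m_1\varepsilon_i\big)-\bar z\,m_2\frac{\varepsilon_i^2-1}2\Big]+o_P(1). \tag{6}$$

If $g$ is known and $\eta>0$, then model (1) admits corrections of strength arbitrarily close to $\eta$.

**Proof of Lemma 2:** We have $\hat\varepsilon_i=(\varepsilon_i-d_i)/\rho$, where $d_i=z_i'(\hat\theta-\theta)/\sigma$ and $\rho=s/\sigma$. Because $\chi$ has compact support, the second derivatives of $(d,\rho)\mapsto\chi((e-d)/\rho)$ are bounded near $(0,1)$, uniformly in $e$. Thus, uniformly in $i$,

$$\chi(\hat\varepsilon_i)=\chi(\varepsilon_i)-d_i\chi'(\varepsilon_i)-(\rho-1)\varepsilon_i\chi'(\varepsilon_i)+O_P(1/n).$$

Now (6) follows from the weak law of large numbers and the relations

$$G_n\sqrt n(\hat\theta-\theta)/\sigma=n^{-1/2}\sum z_i\varepsilon_i,\qquad \sqrt n(\rho-1)=n^{-1/2}\sum(\varepsilon_i^2-1)/2+o_P(1).$$

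In model (1), the intercept coordinate of (6) is a statistic equal to $n^{-1/2}\sum h(\varepsilon_i)+o_P(1)$, where

$$h(e)=\chi(e)-m_0-m_1e-m_2(e^2-1)/2 .$$

Integration by parts gives $m_j=E\chi\ell_j$ for $j=1,2$. Let $\chi\to u_*$ in $L^2(g)$. Then $m_0,m_1,m_2\to0$, so $h\to u_*$ in $L^2(g)$. Multiplying the statistic by $E\varepsilon h/Eh^2$ gives a correction of strength $(E\varepsilon h)^2/Eh^2$, which tends to $\eta$. $\square$

### 3.3 A lower bound

For an arbitrary estimator, put $\Delta_n=\sqrt n(\hat f-\bar Y)/\sigma$ and

$$C(\hat f)=\sup_\sigma\limsup_n\bar r_n(\sigma).$$

Suppose $\hat f$ is minimax-rate adaptive. Since $g$ is continuous, Fatou's lemma shows that $\bar r_n$ is lower semicontinuous. The closed sets

$$\{\sigma:\bar r_n(\sigma)\le n_0\text{ for all }n\ge n_0\},\qquad n_0=3,4,\dots,$$

cover $(0,\infty)$. By Baire's theorem, one of them contains an open interval $J$. Fix this $n_0$ and a smooth probability density $\lambda(\alpha,\sigma)$ with compact support in $\mathbb R\times J$. Let $\bar E$ denote expectation when $\beta=0$ and $(\alpha,\sigma)$ has density $\lambda$, and put

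$$\delta=\limsup_n\bar E\Delta_n^2 .$$

**Lemma 3.** Under Assumption 1, let $\hat f$ be minimax-rate adaptive and weakly pointwise-risk adaptive. Then $\delta\le4\eta$. If $\hat f$ is a selection rule, then also $\delta\le21\eta^{3/2}/|c|$. In either case, for every $\gamma\ge1$,

$$\min\{n_0,C(\hat f)\}\ \ge\ \big(|c|\gamma-1-\sqrt\gamma\big)_+^2\Big(1-\frac2\gamma-\delta\exp\big(I\gamma^2/2+\sqrt I\,\gamma^{3/2}\big)\Big). \tag{7}$$

**Proof of Lemma 3:** When $\beta=0$,

$$r_n=1+E\big(\Delta_n^2+2\Delta_n\sqrt n\bar\varepsilon\big). \tag{8}$$

For $n\ge n_0$, we have $r_n\le n_0$ and $E\Delta_n^2\le2n_0+2$ on the support of $\lambda$. The reverse Fatou lemma gives

$$\limsup_n\bar E(\Delta_n^2+2\Delta_n\sqrt n\bar\varepsilon)\le0.$$

Let $p(y\mid\alpha,\sigma)$ be the joint density in model 0, and let $\partial_1,\partial_2$ denote derivatives in $\alpha,\sigma$. The density is locally absolutely continuous in each parameter, and $\partial_jp=p\,\sigma^{-1}\sum_i\ell_j(\varepsilon_i)$ almost everywhere. Fubini's theorem applies by the Cauchy–Schwarz inequality. Integrating by parts in the parameter gives

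$$\bar E\Big[\Delta_n\frac1{\sqrt n}\sum_i\ell_j(\varepsilon_i)\Big]=\iint(\hat f-\bar y)\,\lambda\,\partial_jp=-\int\partial_j\lambda\;E(\hat f-\bar Y)=O(n^{-1/2}).$$

We may therefore replace $\sqrt n\bar\varepsilon$ by $V_n=n^{-1/2}\sum u_*(\varepsilon_i)$, obtaining $\limsup_n\bar E(\Delta_n^2+2\Delta_nV_n)\le0$.

For real numbers $\Delta$ and $V$,

$$\Delta^2+2\Delta V\ge\tfrac12\Delta^2-2V^21_{\{0<|\Delta|\le4|V|\}} .$$

Consequently

$$\delta\le4\limsup_n\bar EV_n^21_{\{0<|\Delta_n|\le4|V_n|\}}\le4\eta. \tag{9}$$

For a selection rule, $\Delta_n$ is either 0 or $c_nN_n$, where $N_n=\sum x_i\varepsilon_i/(\sqrt n\tau_n)$. The pair $(V_n,N_n)$ converges in law to independent variables $V\sim N(0,\eta)$ and $N\sim N(0,1)$, and $V_n^2$ is uniformly integrable. So (9) gives

$$\delta\le4EV^21_{\{|cN|\le4|V|\}}\le\frac{32}{|c|\sqrt{2\pi}}E|V|^3=\frac{64}{\pi|c|}\eta^{3/2}\le\frac{21}{|c|}\eta^{3/2}.$$

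It remains to prove (7). Given $(\alpha,\sigma)$, let $P_0$ and $P_1$ be the laws of the data for $\beta=0$ and $\beta=\sigma\gamma/(\sqrt n\tau_n)$. Under $P_1$, the law of $\log(dP_1/dP_0)$ is free of $(\alpha,\sigma)$ and converges to $N(I\gamma^2/2,I\gamma^2)$. This is local asymptotic normality for regression with finite Fisher information, together with Le Cam's third lemma (Hájek and Šidák (1967), Chapter VI).

With $T=I\gamma^2/2+\sqrt I\gamma^{3/2}$, it follows that, uniformly in $(\alpha,\sigma)$,

$$P_1(|\Delta_n|>1)\le e^TP_0(|\Delta_n|>1)+P_1\Big(\log\frac{dP_1}{dP_0}>T\Big)\le e^TE_0\Delta_n^2+\frac1\gamma+o(1).$$

Under $P_1$, the normalized error is $\sqrt n\bar\varepsilon+\Delta_n-c_n\gamma$, and $P_1(|\sqrt n\bar\varepsilon|>\sqrt\gamma)\le1/\gamma$. Averaging over $\lambda$ shows that the right side of (7) is at most $\limsup_n\int\bar r_n\lambda$. By the reverse Fatou lemma, this is at most $\min\{n_0,C(\hat f)\}$. $\square$

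**Proof of Theorem 1:** Lemmas 1 and 2 show that (c) implies (a), and (a) clearly implies (b). If (b) held with $\eta=0$, Lemma 3 would give $\delta=0$, and (7) would fail for large $\gamma$. Thus (b) implies (c).

The equivalence of (c) and (d) is a calculation of the classical kind in Kagan, Linnik and Rao (1973). We have $\eta=0$ exactly when, for some $b_1,b_2$,

$$(b_1+b_2e)(\log g)'(e)=-(e+b_2)\quad\text{a.e. on the open set }\{g>0\}. \tag{10}$$

If $b_2=0$, then $b_1\ne0$, and $g$ is a multiple of $\exp(-e^2/2b_1)$ on each component of this set. By continuity, a component cannot have a finite endpoint. So $g$ is normal.

If $b_2\ne0$, put $e_0=-b_1/b_2$ and $\nu=b_1/b_2^2$. On each component of $\{g>0\}\setminus\{e_0\}$, the density is a multiple of $|e-e_0|^{\nu-1}\exp(-e/b_2)$. The only possible finite endpoint is $e_0$, and integrability excludes one of the two half-lines. So $g$ is gamma.

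Conversely, (10) holds with $(b_1,b_2)=(1,0)$ for the normal density and with $(1,\pm\nu^{-1/2})$ for a gamma density of shape $\nu$. $\square$

### 3.4 Does the rule have to know $x_0$?

For weak adaptation on $[-1,1]$, the sign of $x_0$ is enough. It cannot be dispensed with.

**Proposition 1.** Let $g$ be known and satisfy Assumption 1.

1. If $\eta>0$, the selection rule (3) built for $x_0$ with $A=A(v)$ is minimax-rate adaptive and weakly pointwise-risk adaptive at every $tx_0$ with $0\le t\le1$.
2. Whatever $\eta$ is, no single selection rule has these two properties at two points of opposite signs.

**Proof of Proposition 1:** Fix a selection rule and let $r_n^{(t)}$ be its normalized risk at $tx_0$. When $\beta=0$, we have as in (8)

$$r_n^{(t)}=1+t^2E\Delta_n^2+2tE\Delta_n\sqrt n\bar\varepsilon .$$

This is convex in $t$ and equals 1 at $t=0$. In part 1 we have $r_n^{(1)}\to1$, so $\limsup_n r_n^{(t)}\le1$ for $t\in[0,1]$. The worst-case bound and the case $\beta\ne0$ follow from (5), with both sides multiplied by $t$.

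For part 2, suppose the properties hold at $x_0$ and at $tx_0$, where $t<0$. When $\beta=0$,

$$(|t|+t^2)E\Delta_n^2=|t|(r_n^{(1)}-1)+(r_n^{(t)}-1),$$

so $E\Delta_n^2\to0$. This is essentially the first step of Yang's proof. Bounded convergence gives $\delta=0$, contradicting (7) for large $\gamma$. $\square$

## 4 The price of sharing: selecting or combining?

Let $C_S(g)$, $C_M(g)$ and $C_E(g)$ be the infima of $C(\hat f)$ over pointwise-risk adaptive selection rules, combining rules and arbitrary estimators, respectively. Then $C_E\le C_M\le C_S$, and all three are infinite for normal errors. The next result gives their exact growth near normality.

**Theorem 2.** Fix the design and $x_0\ne0$. Let $g_m$ be known densities satisfying Assumption 1, with $\eta_m=\eta(g_m)>0$ and Fisher information $I_m\to1$. Then $\eta_m\to0$ and, as $m\to\infty$,

$$C_S(g_m)\sim3c^2\log\frac1{\eta_m},\qquad C_M(g_m)\sim C_E(g_m)\sim2c^2\log\frac1{\eta_m}.$$

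The same holds if only weak pointwise-risk adaptation is required.

**Remarks:**

1. In this limit, the best selection rule has a worst-case risk 50 percent larger than the best combining rule. Leaving the interval between the two predictions brings no further first-order gain. For other comparisons of selecting and combining, see Yang (2003).
2. For standardized Student errors with $\nu>4$ degrees of freedom, $\eta=6/(\nu(\nu+1))$. The two prices are asymptotic to $6c^2\log\nu$ and $4c^2\log\nu$.
3. The constants differ for the following reason. The removable part of the normalized error of $\bar Y$ has size $\sqrt\eta$. A combining rule can remove it with probability bounded away from zero, gaining order $\eta$. A selection rule can gain only when $|Z_n|$ is itself of order $\sqrt\eta$, so its gain has order $\eta^{3/2}$. The gain must pay for a normal tail of size roughly $e^{-A^2/2}$.

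**Proof of Theorem 2:** We have $\eta_m\le1-1/I_m\to0$. Let $\kappa=3$ for selection and $\kappa=2$ otherwise, and fix $t\in(0,1)$.

For the lower bound we may assume $C(\hat f)<\infty$. Lemma 3 gives $\delta\le B\eta_m^{\kappa/2}$, where $B$ depends only on $c$. Take $\gamma^2=(1-t)\kappa\log(1/\eta_m)$ in (7). Since $I_m\to1$,

$$\delta\exp\big(I_m\gamma^2/2+\sqrt{I_m}\gamma^{3/2}\big)\le\eta_m^{t\kappa/2+o(1)}\to0 .$$

Hence $C(\hat f)\ge(1-t-o(1))\kappa c^2\log(1/\eta_m)$, uniformly over the estimators considered.

For the upper bound, take a correction of strength $v\in[\eta_m/2,2\eta_m]$ and use (3) with $A=A(v)$. We claim that for small $v$,

$$E\Gamma1_{\{|Z|\le1\}}\ge b\,v^{\kappa/2}, \tag{11}$$

where $b>0$ depends only on $c$. Restrict attention to $\sqrt v\le U\le2\sqrt v$, an event of fixed positive probability.

- For selection, $\Gamma\ge v/2$ when $-\sqrt v\le cZ\le-\sqrt v/2$. This has probability of order $\sqrt v$.
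- For combining, $\Gamma=U^2\ge v$ when $-|c|\le cZ\le-2\sqrt v$. This has probability bounded away from zero.

This proves (11). Since $EZ^21_{\{|Z|>A\}}=\exp(-(1+o(1))A^2/2)$ as $A\to\infty$, we have $F(A,v)<0$ at $A^2=(1+t)\kappa\log(1/v)$ for small $v$. Thus $A(v)^2\le(1+t)\kappa\log(1/v)$, and (4) gives

$$C(\hat f)\le(1+t+o(1))\kappa c^2\log(1/\eta_m).$$

Letting $t\to0$ finishes the proof. $\square$

## 5 What if the error distribution is unknown?

For symmetric errors, the correction and the cutoff can both be learned from the residuals. No smoothness of the density is needed.

**Theorem 3.** Fix the design and $x_0\ne0$. There is one selection rule, not depending on $g$, with the following properties. For every symmetric density $g$ with a finite fourth moment, it is pointwise-risk adaptive. For every such $g$ other than the normal, it is also minimax-rate adaptive in the sense of Definition 2.

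The worst-case bound is allowed to depend on $g$ and $\sigma$.

**Proof of Theorem 3:** Write $e_i=\sigma\varepsilon_i$, and let $\tilde e_i$ be the unscaled residuals from model 1. For $t>0$ define

$$\varphi(t)=E\cos(te_1),\qquad h_t(e)=\sin(te)-t\varphi(t)e,\qquad d(t)=Ee_1h_t(e_1),\qquad q(t)=Eh_t^2(e_1).$$

Since $d(t)=-\varphi'(t)-\sigma^2t\varphi(t)$, the continuous function $d$ vanishes identically if and only if $g$ is normal.

Define $\hat d$ and $\hat q$ by replacing every expectation, including $\varphi$, by an average over the residuals. We have $E\sum(\tilde e_i-e_i)^2=2\sigma^2$ and

$$|\tilde e\sin t\tilde e-e\sin te|\le|\tilde e-e|(1+t|e|).$$

Together with the fourth moment condition, these show that the residual averages of $\cos te$, $\sin^2te$, $e\sin te$ and $e^2$ are within $O((1+t)n^{-1/2})$ of their population values in $L^1$. In particular,

$$E|\hat d(t)-d(t)|\le B(1+t)^2n^{-1/2}, \tag{12}$$

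where $B$ depends only on $g$ and $\sigma$.

*The rule.* Fix a sequence $(t_m)$ that is dense in $(0,\infty)$ and satisfies $t_m\le m$. Let $\hat t$ be the first $t_m$ with $m\le\log n$ and $|\hat d(t_m)|>n^{-1/4}$. If there is none, use BIC and put $A_n=\sqrt{\log n}$. Otherwise use the selection rule (3) with cutoff $A_n$, where

$$U_n=\frac{\hat d(\hat t)}{s\,\hat q(\hat t)}\frac1{\sqrt n}\sum\sin(\hat t\tilde e_i),\qquad \hat v=\frac{\hat d(\hat t)^2}{s^2\hat q(\hat t)},\qquad A_n=\min\{A(\hat v),\sqrt{\log n}\}.$$

The Cauchy–Schwarz inequality ensures that $\hat q(\hat t)>0$ and $0<\hat v\le1$. In both cases (5) holds with $A_n$ in place of $A$.

*The case $\beta\ne0$.* By the Chebyshev and Markov inequalities,

$$P(|Z_n|\le\sqrt{\log n})\le P(|\hat\beta|\le|\beta|/2)+P\Big(s^2\ge\frac{n\tau_n^2\beta^2}{4\log n}\Big)=O\Big(\frac{\log n}n\Big).$$

Since $Es^4$ is bounded, (5) gives $nE(\hat f-\hat f_1)^2\to0$, as required.

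*Normal errors and $\beta=0$.* By (12), the probability that $\hat t$ exists is $O(n^{-1/4}\log^3n)$. Model 0 is therefore selected with probability tending to one. The $L^4$ bound in the proof of Lemma 1 gives $r_n\to1$.

*Non-normal errors.* Let $t$ be the first $t_m$ with $d(t_m)\ne0$, and put $v=d(t)^2/(\sigma^2q(t))$. By the estimates above and the continuity of $A(\cdot)$, we have $A_n\to A(v)$ in probability. Moreover, outside an event of probability $O(n^{-1/4})$, we have $\hat t=t$ and $A_n\le A(v)+1$. The law of the residuals is free of $(\alpha,\beta)$, so

$$\sup_{\alpha,\beta}EA_n^2s^2\le(A(v)+1)^2\sigma^2+O(n^{-1/8}\log n).$$

With (5), this proves minimax-rate adaptation.

Finally, $\tilde e_i-e_i=-\bar e-x_i(\hat\beta-\beta)$ and $\sum x_i=0$. Taylor expansion gives

$$n^{-1/2}\sum\sin(t\tilde e_i)=n^{-1/2}\sum h_t(e_i)+o_P(1).$$

By symmetry, $Eh_t(e_1)=0$. Thus $U_n$ has the expansion of a correction of strength $v$, with $u(\varepsilon)=d(t)h_t(\sigma\varepsilon)/(\sigma q(t))$. When $\beta=0$, the proof of Lemma 1 gives $r_n\to1+F(A(v),v)=1$. $\square$

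## 6 Which lists of models are in conflict?

Even with normal errors, a least squares prediction can be inefficient at a parameter value shared by several models. This gives a second way to avoid the conflict.

Let $Y_i=z_i'\theta+\sigma\varepsilon_i$, where $\theta$ belongs to the union of distinct subspaces $M_1,\dots,M_K$ of $\mathbb R^p$. The target is $a'\theta$, where $a$ is the regressor vector at the new point. Let $T_k=a'\hat\theta_k$ be the least squares prediction from $M_k$. Definitions 1 and 2 now refer to these $K$ predictions and to the supremum over $\bigcup_kM_k$. The statistics $\hat\theta$ and $s$ come from the unrestricted fit.

Let $a_k$ be the orthogonal projection of $a$ on $M_k$, and define $a_L$ similarly for any subspace $L$.

**Assumption 2.** The $z_i$ are bounded, $G_n=n^{-1}\sum z_iz_i'=I_p+o(n^{-1/2})$, and every $a_k$ is nonzero.

Any positive definite limit of $G_n$ can be reduced to $I_p$ by a change of coordinates. The last condition holds if every model contains an intercept.

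**Definition 3.** The list is *nested at $a$* if there are $j$ and $k$ with $a_k\in M_j$ and $a_k\ne a_j$.

**Theorem 4.** Let $g$ be known and symmetric, and let Assumptions 1 and 2 hold.

1. If $g$ is normal and the list is nested at $a$, then no estimator is both weakly pointwise-risk adaptive and minimax-rate adaptive.
2. In every other case, some rule selecting among $T_1,\dots,T_K$ is both pointwise-risk adaptive and minimax-rate adaptive.

**Remarks:**

1. If no model contains another, the list is nested at $a$ only for $a$ in a finite union of proper subspaces. Indeed, $\{a:a_k\in M_j\}$ is a proper subspace unless $M_k\subset M_j$.
2. For two simple linear regressions on non-collinear predictors, part 2 applies even with normal errors, provided that neither new predictor value equals its limiting design mean.

**Proof of Theorem 4, part 1:** Fix $\sigma=1$ and suppose that $\hat f$ has both properties. Take $j,k$ as in Definition 3, and put

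$$d=a_j-a_k\in M_j,\qquad \zeta_n=\sqrt n(\hat\theta-\theta),\qquad\Delta_n=\sqrt n(\hat f-a_k'\hat\theta).$$

On the line $\theta=ta_k$, which lies in $M_k\cap M_j$, the normalized error of $\hat f$ is $a_k'\zeta_n+\Delta_n$. On this line, $E\Delta_n^2$ is uniformly bounded for large $n$, and the normalized risk of $T_k$ tends to $|a_k|^2$. Averaging over a smooth compactly supported density for $t$ gives

$$\limsup_n\bar E(\Delta_n^2+2\Delta_na_k'\zeta_n)\le0.$$

The score for $t$ is $\sqrt n\,a_k'G_n\zeta_n$. Integration by parts as in Lemma 3 shows that $\bar E\Delta_na_k'G_n\zeta_n\to0$. Since $G_n\to I_p$, we conclude that $\bar E\Delta_n^2\to0$.

Now shift the parameter to $ta_k+\gamma d/\sqrt n\in M_j$. The likelihood ratio has second moment $\exp(\gamma^2d'G_nd)$, which is bounded in $n$. Hence $\Delta_n$ still tends to zero in probability under the averaged law. Since $(a-a_k)'d=|d|^2$, the normalized error is now $a_k'\zeta_n+\Delta_n-\gamma|d|^2$. The lower limit of the worst-case risk is therefore at least $\gamma^2|d|^4$. As $\gamma$ is arbitrary, this is a contradiction.

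**Proof of Theorem 4, part 2:** Let $H_k=\{\theta:(a-a_k)'\theta=0\}$, which contains $M_k$. By Assumption 2, the $G_n$-orthogonal projection on $M_k$ differs from the Euclidean one by $o(n^{-1/2})$. So, for fixed $\theta$,

$$\sqrt n(T_k-a'\theta)=\sqrt n(a_k-a)'\theta+a_k'\sqrt n(\hat\theta-\theta)+o(1)\quad\text{in }L^2. \tag{13}$$

Let $\mathcal L$ be the finite family consisting of $\mathbb R^p$ and all intersections of the subspaces $M_k$ and $H_k$. Let $L(\theta)$ be its smallest member containing $\theta$, and put $\mathcal K(L)=\{k:L\subset H_k\}$. By (13), the smallest normalized risk of the candidates tends to

$$R(L)=\min_{k\in\mathcal K(L)}|a_k|^2,\qquad L=L(\theta).$$

Let $\hat L$ be a member of $\mathcal L$ of least dimension within distance $n^{-1/4}$ of $\hat\theta$. Then $P(\hat L=L(\theta))\to1$.

If $g$ is normal, put $U_n=0$ and $v=0$. Otherwise $\eta>0$, because a gamma density is not symmetric. Since $u_*$ is odd, we can take $\chi$ odd in the proof of Lemma 2, which makes $m_2=0$. A multiple of (6) is then a vector statistic

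$$U_n=n^{-1/2}\sum z_iu(\varepsilon_i)+o_P(1),\qquad Eu=0,\quad E\varepsilon u=Eu^2=v>0.$$

In both cases define

$$S=a_{\hat L}'\big(\hat\theta-sU_n/\sqrt n\big).$$

*Two auxiliary rules.* Let $\hat\jmath$ be a model with the smallest residual sum of squares. The *near rule* proposes the $k\in\mathcal K(\hat L)$ that minimizes $|T_k-S|$. The *far rule* proposes the one that maximizes it. Each rule accepts its proposal if $|T_k-T_{\hat\jmath}|\le As/\sqrt n$. Otherwise, or if $\mathcal K(\hat L)$ is empty, it selects $\hat\jmath$.

Since $\theta$ lies in one of the models, $\|\hat\theta_{\hat\jmath}-\hat\theta\|\le\|\theta-\hat\theta\|$ in the norm defined by $G_n$. Both rules therefore satisfy

$$\sqrt n|\hat f-a'\theta|\le B\sqrt n|\hat\theta-\theta|+As \tag{14}$$

for a constant $B$ and all large $n$. The right side has a law free of $\theta$ and is bounded in $L^4$. Any data-dependent choice between the two rules is thus minimax-rate adaptive, and its limiting risk can be computed from its limiting law.

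*The limiting law.* Fix $\theta$ and write $L=L(\theta)$. The pair $(\sqrt n(\hat\theta-\theta)/\sigma-U_n,\,U_n)$ converges to independent vectors $X\sim N(0,(1-v)I_p)$ and $U\sim N(0,vI_p)$. The normalized error of $S$ converges to $\xi=a_L'X$. Jointly with it, for $k\in\mathcal K(L)$, the normalized error of $T_k$ converges to $\xi+W_k$, where

$$W_k=(a_k-a_L)'X+a_k'U .$$

Both $a-a_k$ and $a-a_L$ are orthogonal to $L$, so $(a_k-a_L)'a_L=0$. Hence $\xi$ is independent of the family $(W_k)$, and

$$R(L)=E\xi^2+\min_{k\in\mathcal K(L)}EW_k^2 . \tag{15}$$

In the limit, $\hat\jmath$ is the model nearest to $X+U$ among those containing $L$. This model belongs to $\mathcal K(L)$, and it is almost surely unique because the subspaces are distinct. There are three cases.

(i) *All $a_k$ with $k\in\mathcal K(L)$ are equal.* Then all the $W_k$ are equal, and the near rule has limiting risk $R(L)$.

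(ii) *Some $W_k$ is identically zero.* Since $a_k\ne0$, this forces $g$ to be normal and $a_k=a_L$. Then $a_k\in M_j$ for every $M_j$ containing $L$. The list is not nested at $a$, so $a_j=a_k$ and $W_j=0$ for all such $j$. Both the near proposal and $\hat\jmath$ have limiting error $\xi$. Again the near rule has limiting risk $R(L)$.

(iii) *Neither (i) nor (ii) holds.* Every orthogonal projection of $a$, including 0, lies on the sphere $\{b:|b|^2=a'b\}$, and three distinct points of a sphere are never collinear. Suppose $a_k\ne a_l$. Apply this fact to $0,a_k,a_l$ if $v>0$, and to $a_L,a_k,a_l$ if $v=0$. It shows that $(W_k,W_l)$ is a nondegenerate normal pair. Consequently

$$E\min_kW_k^2<\min_kEW_k^2<E\max_kW_k^2 . \tag{16}$$

Ties $|W_k|=|W_l|$ with $a_k\ne a_l$ have probability zero, as do the events $|W_k-W_j|=A$. So the near and far rules have limiting risks $R_-(L,A)$ and $R_+(L,A)$, which depend on $(\theta,\sigma)$ only through $L$. As $A\to\infty$, dominated convergence gives

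$$R_-(L,A)\to E\xi^2+E\min_kW_k^2,\qquad R_+(L,A)\to E\xi^2+E\max_kW_k^2 .$$

By (15), (16) and the finiteness of $\mathcal L$, one finite $A$ gives $R_-(L,A)<R(L)<R_+(L,A)$ for every $L$ in case (iii).

*The final rule.* With this $A$, the near rule is already weakly pointwise-risk adaptive. To make the limiting ratio exactly 1, choose $\omega(L)\in(0,1)$ in case (iii) so that

$$(1-\omega(L))R_-(L,A)+\omega(L)R_+(L,A)=R(L),$$

and put $\omega(L)=0$ for all other $L$. Use the far rule if the fractional part of $nY_1$ is below $\omega(\hat L)$, and the near rule otherwise.

This fractional part is asymptotically uniform by the Riemann–Lebesgue lemma. It is asymptotically independent of $(X,U)$, because the first observation contributes $o_P(1)$ to the normalized sums. The limiting risk is therefore $R(L)$ at every parameter value, and (14) still holds. $\square$

## 7 Summary and discussion

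The conflict between consistency and the minimax rate is known to hold for a wide class of error distributions. The conflict between pointwise-risk adaptation at a given point and the minimax rate is much narrower. In simple linear regression under Assumption 1, with known error shape, it occurs exactly when the sample mean is efficient in the smaller model. Any inefficiency, however small, pays for a bounded cutoff. Near normality, the resulting worst-case risk grows only logarithmically, with constant 3 for selection and 2 for combining.

These conclusions concern least squares candidates, as in Yang's problem. They do not say that a selection rule can match an efficient estimator of the true model. The rules must also know on which side of the design mean the prediction is wanted. We have not determined the price of sharing for general lists of models, nor whether a rule that does not know the error density can attain the constants in Theorem 2.

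## References

[1] Bickel, P.J. (1983) Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

[2] Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

[3] Claeskens, G. and Hjort, N.L. (2003) The focused information criterion. *J. Amer. Statist. Assoc.*, **98**, 900–916.

[4] Ding, J., Tarokh, V. and Yang, Y. (2018) Bridging AIC and BIC: a new criterion for autoregression. *IEEE Trans. Inform. Theory*, **64**, 4024–4043.

[5] Efron, B. and Morris, C. (1971) Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *J. Amer. Statist. Assoc.*, **66**, 807–815.

[6] Ghosh, J.K. (1971) A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.*, **42**, 1957–1961.

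[7] Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

[8] Hájek, J. and Šidák, Z. (1967) *Theory of Rank Tests*. Academic Press.

[9] Hodges, J.L. and Lehmann, E.L. (1952) The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, **23**, 396–407.

[10] Ing, C.-K. (2007) Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist.*, **35**, 1238–1277.

[11] Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973) *Characterization Problems in Mathematical Statistics*. Wiley.

[12] Kirichenko, A. and Grünwald, P. (2020) Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

[13] Leeb, H. and Pötscher, B.M. (2008) Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics*, **142**, 201–211.

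[14] Liu, W. and Yang, Y. (2011) Parametric or nonparametric? A parametricness index for model selection. *Ann. Statist.*, **39**, 2074–2102.

[15] Newey, W.K. (1988) Adaptive estimation of regression models via moment restrictions. *J. Econometrics*, **38**, 301–339.

[16] Stone, C.J. (1975) Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267–284.

[17] van der Pas, S. and Grünwald, P. (2018) Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statistica Sinica*, **28**, 229–253.

[18] Yang, Y. (2003) Regression with multiple candidate models: selecting or mixing? *Statistica Sinica*, **13**, 783–809.

[19] Yang, Y. (2004) Prediction/estimation with simple linear models: is it really that simple? IMA Preprint 1974. Published in *Econometric Theory*, **23** (2007), 1–36. Section and theorem numbers refer to the preprint.

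[20] Yang, Y. (2005) Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, **92**, 937–950.
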